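\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pO}{\textsf{Player 1}}
\newcommand{\pT}{\textsf{Player 2}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\run}{\boldsymbol{\rho}}
\newcommand{\Rot}{\mathsf{rot}}
\newcommand{\Swap}{\mathsf{swap}}
\newcommand{\Add}{\mathsf{add}}
\newcommand{\Test}{\mathsf{test}}
\newcommand{\Stay}{\mathsf{stay}}
\newcommand{\Move}{\mathsf{move}}
\newcommand{\Merge}{\mathsf{merge}}
\newcommand{\Audit}{\mathsf{audit}}
\newcommand{\Fork}{\mathsf{fork}}
\newcommand{\Kill}{\mathsf{kill}}
\newcommand{\Copy}{\mathsf{copy}}
\newcommand{\Eq}{\mathsf{eq}}
\newcommand{\Dead}{\mathsf{dead}}
\newcommand{\wt}{\mathrm{wt}}
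\newcommand{\lab}{\mathrm{lab}}

\title{The memory cost of time-aware uniformization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy in a two-player game of infinite duration is uniform if it plays the same action after equivalent histories. Le Roux showed that winning strategies can be made uniform when the equivalence is time-aware, closed by adding a suffix, and strongly closed with respect to the winning condition. For finite action sets, his powerset construction turns an $m$-state winning strategy and a $k$-state two-tape automaton for the equivalence into a uniform winning strategy with at most $2^{mk}$ states.

This article proves that, under the same assumptions and for $k\geq 3$, at least $(2^m/(8m^2))^{k-2}$ states may be needed, even with fixed action sets and a safety condition. So the exponent $mk$ is optimal, leading constant included, as $m$ and $k$ both grow. One fixed three-state equivalence already forces $2^m-1$ states, whereas for two states the worst-case cost is $e^{(1+o(1))\sqrt{m\ln m}}$. For each fixed equivalence with bounded forgetting the cost is polynomial in $m$, and Le Roux's bound for perfect recall is exact.
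\end{abstract}

\section{Introduction}

Two players repeatedly and concurrently choose actions from finite sets, and the resulting infinite sequence decides who wins. Given an equivalence relation $\sim$ over the finite histories, a $\sim$-strategy is one that does not separate equivalent histories. Le Roux \cite{LeRoux} gave a condition on $\sim$ and on the winning condition, called \emph{admissibility} below, under which a player who can win can do so with a $\sim$-strategy. It requires time awareness but not perfect recall.

This uniformization preserves finite memory. Suppose that the given strategy has $m$ memory states and that $\sim$ is recognized by a two-tape automaton with $k$ states, $f$ of them accepting. Then $mf$ states suffice under perfect recall, and $2^{mk}$ states suffice in general. For the main application, games with states and colors, Kozachinskiy \cite{Kozachinskiy} later removed the exponential dependence on $m$. This raises the question of whether the powerset can be avoided in the general theorem as well.

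This article shows that it cannot. The worst-case cost is $2^{\Theta(mk)}$ throughout the range $m\geq2$, $k\geq3$, and it is $2^{(1-o(1))mk}$ when both parameters tend to infinity. The examples have several features. First, the players have only two and eight actions. Second, the equivalence does not depend on $m$: a single three-state relation forces $2^m-1$ memory states, for a suitable winning condition for each $m$. Third, these winning conditions are safety conditions. Fourth, the bounds hold even if the uniform strategy is told the current time for free.

Two further results delimit the phenomenon. With two automaton states, the worst-case cost is within a polynomial factor of Landau's function, so it is superpolynomial but not exponential. And if each equivalence class descends from boundedly many classes at each earlier time, the cost for a fixed relation is polynomial in $m$. This covers perfect recall, where the bound $mf$ turns out to be exact, and games with finitely many states and colors.

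\paragraph*{Related works}

Uniform strategies for relations given by automata were studied in \cite{MP}. Berwanger and Doyen \cite{BD} compared two-tape automata with observation functions, under perfect recall. On the side of lower bounds, \cite{LeRoux} contains one small example where uniformization increases the memory.

The closest earlier work is \cite{Kozachinskiy}. It shows that in an arena with $n$ nodes, a $q$-state winning strategy can be replaced with a $(q+1)^n$-state one whose memory reads only colors, and that $q^n$ states may be needed with $n+3$ nodes. The corresponding two-tape automaton from \cite{LeRoux} has $k=\Theta(n^2)$ states, so this lower bound is $q^{\Theta(\sqrt k)}$, which is polynomial in the original memory for a fixed relation. Moreover, it concerns memories that read only colors, whereas here the memory may read every action of the opponent.

Optimality of the powerset construction for nondeterministic automata is classical \cite{MF,Moore}, and so is the role of Landau's function for unary automata \cite{Chrobak}. Two standard devices of that area are borrowed here: a cycle and a transposition that generate all permutations, and disjoint cycles whose lengths have a large least common multiple. The classical argument for separating subsets does not apply, as Section~\ref{sect:main} explains. It is replaced with an argument that uses a theorem of Chv\'atal and Szemer\'edi \cite{CS} on short directed cycles. The polynomial upper bound extends Kozachinskiy's idea of storing one memory state per node.

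\paragraph*{Structure of the article}

Section~\ref{sect:main} gives the definitions and states the results; Section~\ref{sect:agree} proves a combinatorial lemma on agreement; Section~\ref{sect:three} uses it to prove the main lower bound; Section~\ref{sect:bounded} treats bounded forgetting and perfect recall; and Section~\ref{sect:two} treats two-state automata and lists what remains open.

\section{Main definitions and results}\label{sect:main}

The setting is that of \cite{LeRoux}, restricted to finite action sets. The symbol $\log$ denotes the logarithm in base $2$.

\paragraph*{Definitions on games and strategies}

A \textbf{game} $\langle A,B,W\rangle$ consists of finite non-empty action sets $A$ for \pO{} and $B$ for \pT{}, and a winning condition $W\subseteq(A\times B)^\omega$ for \pO{}. The elements of $A\times B$ are \textbf{letters}, finite words of letters are \textbf{histories}, and infinite ones are \textbf{runs}. A \textbf{safety condition} is a topologically closed $W$.

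A \textbf{strategy} is a map $s:B^*\to A$. Let $h(s,\epsilon):=\epsilon$ and $h(s,\beta b):=h(s,\beta)(s(\beta),b)$. The words $h(s,\beta)$ are the \textbf{$s$-histories}, and an \textbf{$s$-run} is a run whose finite prefixes are all $s$-histories. The strategy is \textbf{winning} if all $s$-runs lie in $W$.

An \textbf{implementation} of $s$ is a tuple $(M,m_0,\sigma,\mu)$ with $m_0\in M$, $\sigma:M\to A$ and $\mu:M\times B\to M$, such that $s=\sigma\circ\mu^+$. Here $\mu^+(\beta)$ is the state reached from $m_0$ by reading $\beta$. If $|M|\leq m$, then $s$ is an \textbf{$m$-state strategy}.

The \textbf{residual} of $s$ after $\beta$ is the strategy $s_\beta:\gamma\mapsto s(\beta\gamma)$. The \textbf{breadth} of $s$ is $\sup_{t\in\N}|\{s_\beta\mid\beta\in B^t\}|$. An $m$-state strategy has at most $m$ residuals, hence breadth at most $m$.

\paragraph*{Definitions on constraints}

A \textbf{constraint} is an equivalence relation $\sim$ over histories. A strategy $s$ is a \textbf{$\sim$-strategy} if $h(s,\beta)\sim h(s,\beta')$ implies $s(\beta)=s(\beta')$. For runs, write $\run\preceq\run'$ if for each $t\in\N$ some history $y$ satisfies $\run_{\leq t}\,y\sim\run'_{\leq t+|y|}$. The constraint is \textbf{admissible} for $W$ if it has the following three properties.
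\begin{enumerate}
\item Time awareness: $u\sim v$ implies $|u|=|v|$.
\item Closedness by adding a suffix: $u\sim v$ implies $uy\sim vy$.
\item Strong $W$-closedness: $\run\in W$ and $\run\preceq\run'$ imply $\run'\in W$.
\end{enumerate}
By the second property and induction on the continuation, every $\sim$-strategy $s$ then satisfies
\begin{equation}\label{eq:residual}
h(s,\beta)\sim h(s,\beta')\quad\Rightarrow\quad s_\beta=s_{\beta'}.
\end{equation}

A time-aware constraint is \textbf{$w$-forgetful} if for every class $c$ and every $t$, the length-$t$ prefixes of the histories in $c$ lie in at most $w$ classes. \textbf{Perfect recall} is the case $w=1$.

For histories $u,v$ of equal length, $u\|v$ is the word of the pairs $(u_i,v_i)$. A time-aware constraint is a \textbf{$k$-state constraint} if $\{u\|v\mid u\sim v\}$ is accepted by a complete deterministic automaton with at most $k$ states.

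\paragraph*{Main results}

The starting point is the memory part of \cite[Theorem 1]{LeRoux}.

\begin{theorem}[Le Roux]\label{thm:leroux}
If a game has an $m$-state winning strategy and $\sim$ is an admissible $k$-state constraint, there is a $2^{mk}$-state winning $\sim$-strategy. If moreover $\sim$ has perfect recall and its automaton has $f$ accepting states, there is an $mf$-state one.
\end{theorem}

Let $U(m,k)$ be the least integer that can replace $2^{mk}$ in Theorem~\ref{thm:leroux}.

\begin{theorem}\label{thm:main}
For every $k\geq3$ there is a $k$-state constraint $\sim$, over action sets with $|A|=2$ and $|B|=8$, with the following property. For every $m\geq2$ there is a safety condition $W$ such that $\sim$ is admissible for $W$, the game $\langle A,B,W\rangle$ has an $m$-state winning strategy, and the breadth of every winning $\sim$-strategy is
\begin{enumerate}
\item\label{it:large} at least $\big(2^m/(8m^2)\big)^{k-2}$,
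\item\label{it:three} at least $2^m-1$ if $k=3$,
\item\label{it:small} at least $\max\big(m,\ 2^{(m-1)(k-2)/4}/(k-2)\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For all $m\geq2$ and $k\geq3$,
\[
(k-2)(m-2\log m-3)\ \leq\ \log U(m,k)\ \leq\ mk,
\]
and $\log U(m,k)=\Theta(mk)$ with absolute constants. In particular, $\log U(m,k)/(mk)$ tends to $1$ as $\min(m,k)\to\infty$.
\end{corollary}

Theorem~\ref{thm:two} below shows that three states are needed for an exponential cost. Landau's function $g(m)$ is the largest least common multiple of positive integers whose sum is at most $m$. It satisfies $\ln g(m)=(1+o(1))\sqrt{m\ln m}$ \cite{Landau}.

\begin{theorem}\label{thm:two}
For $m\geq2$ we have $g(m-1)\leq U(m,2)\leq m\,g(m)+O(m^4)$. Hence $U(m,2)=e^{(1+o(1))\sqrt{m\ln m}}$.
\end{theorem}

Theorem~\ref{thm:bounded} below shows that unbounded forgetting is needed too.

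\begin{theorem}\label{thm:bounded}
\begin{enumerate}
\item\label{it:poly} If a game has an $m$-state winning strategy and $\sim$ is an admissible, $w$-forgetful, $k$-state constraint, there is a winning $\sim$-strategy with at most $wk\cdot k^{(wk)^2}\cdot m^{wk}$ states.
\item\label{it:recall} For all $m\geq2$ and $f\geq1$, some game and constraint attain the bound $mf$ of Theorem~\ref{thm:leroux}.
\end{enumerate}
\end{theorem}

\paragraph*{Comments on the definitions and results}

The \textbf{breadth} counts residuals at a single time. So it bounds from below the number of states even of implementations whose maps $\sigma$ and $\mu$ change arbitrarily from round to round.

The \textbf{powerset construction} of \cite{LeRoux} considers every $s$-history $v$ of the same length as the actual history $u$. It stores the set of pairs formed by the memory state of $s$ after $v$ and the automaton state after $u\|v$. In the classical lower bounds for determinization, two such sets are separated by asking whether they contain a given element. Here \pO{} cannot be made to answer such a question. She only has to pick one element and play accordingly, and since her memory reads the actual history, she can always know a suitable element: her own. The whole cost comes from having to pick the \emph{same} element as she would after any equivalent history.

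\section{Agreement on small sets}\label{sect:agree}

This section isolates the difficulty just described. Informally, the members of a set $S$ are shown a small set $T$. Those who belong to $T$ must name a common member of $S\cap T$, without communicating.

\begin{definition}
Let $X$ be a finite set, let $\emptyset\neq S\subseteq X$, and let $r\geq2$. An \textbf{$r$-agreement} on $S$ is a family $(\varphi_z)_{z\in S}$, where $\varphi_z$ is defined on all $T\subseteq X$ with $z\in T$ and $|T|\leq r$, such that $\varphi_z(T)\in S\cap T$, and $\varphi_z(T)=\varphi_{z'}(T)$ whenever $z,z'\in S\cap T$.
\end{definition}

Lemma~\ref{lem:agree} below says that the answers of some member reveal most of $S$. Its proof uses the following result of \cite{CS}, of which \cite[Theorem 1.3]{ABCGZ} is a strengthening with a short proof.

\begin{theorem}[Chv\'atal and Szemer\'edi]\label{thm:cs}
A directed graph with $N$ vertices, all of out-degree at least $d\geq1$, has a directed cycle of length at most $2N/(d+1)$.
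\end{theorem}

\begin{lemma}\label{lem:agree}
Given an $r$-agreement on $S$, let $K_z\subseteq S$ be the range of $\varphi_z$, and let $d:=\min_{z\in S}|S\setminus K_z|$. Then $z\in K_z$ for all $z\in S$, and $d\leq(|S|-1)/2$. Moreover, either $d=0$ or $(d+1)(r+1)\leq2|S|$.
\end{lemma}

\begin{proof}
Define a directed graph on $S$ by putting an arc from $z$ to $y$ when $y\notin K_z$. Its minimum out-degree is $d$. Suppose that it has a directed cycle of length at most $r$, possibly a loop, with vertex set $T$. All $z\in T$ give the same answer $y=\varphi_z(T)$, and $y\in T$. Taking for $z$ the predecessor of $y$ on the cycle gives $y\in K_z$, a contradiction.

So all directed cycles have length at least $r+1\geq3$. The absence of loops means that $z\in K_z$. As there are no cycles of length two either, there are at most $|S|(|S|-1)/2$ arcs, so $d\leq(|S|-1)/2$. Finally, if $d\geq1$, Theorem~\ref{thm:cs} gives $r+1\leq2|S|/(d+1)$.
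\end{proof}

\section{Constraints with three states or more}\label{sect:three}

This section proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Throughout, $n:=k-2\geq1$ and $m\geq2$.

\paragraph*{The constraint}

Let $A:=\{0,1\}$ and
\[
B:=B_0\cup\{\Merge,\Audit\},\qquad\text{where }B_0:=\{\Rot,\Swap,\Add,\Test,\Stay,\Move\}.
\]
The \textbf{view} of a letter $(a,b)$ is the letter itself if $b=\Test$, the symbol $\Fork$ if $b\in\{\Stay,\Move\}$, and $b$ otherwise. Its \textbf{weight} $\wt(a,b)\in\Z_n$ is $1$ if $(a,b)=(1,\Add)$, and $0$ otherwise. The view of a history is taken letter by letter, and its weight is the sum modulo $n$ of the weights of its letters.

Cut a history after each round in which \pT{} plays $\Merge$ or $\Audit$. This yields \textbf{merged blocks}, which end with $\Merge$, \textbf{audited blocks}, which end with $\Audit$, and a final, possibly empty, \textbf{open block}. Histories with the same view are cut at the same places. Two corresponding merged blocks \textbf{match} if they have the same weight. Two corresponding audited or open blocks match if they are equal. Let
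\[
u\sim v\quad\text{iff}\quad\text{$u$ and $v$ have the same view and all their corresponding blocks match.}
\]

\begin{lemma}\label{lem:automaton}
The relation $\sim$ is a time-aware $k$-state constraint that is closed by adding a suffix.
\end{lemma}

\begin{proof}
It is clearly a time-aware equivalence relation. It is closed by adding a suffix because equivalent histories have equal open blocks.

Take the $n+2$ states $\{\Eq,\Dead\}\cup\Z_n$, where $\Eq$ is initial and the only accepting state, and $\Dead$ is a sink. From $q\neq\Dead$, on a pair of letters $(\ell,\ell')$, apply the first rule that fits.
\begin{enumerate}
\item If $\ell$ and $\ell'$ have different views, go to $\Dead$.
\item If $q=\Eq$ and $\ell=\ell'$, go to $\Eq$.
\item If the view is $\Audit$, go to $\Dead$.
\item If the view is $\Merge$, go to $\Eq$ if $q\in\{\Eq,0\}$, and to $\Dead$ otherwise.
\item Go to $q+\wt(\ell)-\wt(\ell')\in\Z_n$, where $\Eq$ counts as $0$.
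\end{enumerate}
By induction on the length, the state after $u\|v$ is as follows. It is $\Dead$ if the views differ or if two corresponding merged or audited blocks do not match. Otherwise it is $\Eq$ if the open blocks are equal, and the difference of their weights if they are not.
\end{proof}

\paragraph*{The strategy and the winning condition}

Let $M:=\{0,\dots,m-1\}$ with initial state $0$. Let $\sigma(0):=1$ and $\sigma(i):=0$ for $i\neq0$. The action $\Rot$ sends each state $i$ to $i+1\bmod m$. The action $\Swap$ exchanges $0$ and $1$, and $\Move$ sends $0$ to $1$. In all other cases the state is unchanged. This implements an $m$-state strategy $s$.

A run is in $W$ if $\Audit$ is never played, or if its prefix ending with the first $\Audit$ is equivalent to an $s$-history. This is a safety condition, and $s$ is winning.

\begin{lemma}\label{lem:forced}
The constraint $\sim$ is admissible for $W$, and every winning strategy coincides with $s$ on $B_0^*$.
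\end{lemma}

\begin{proof}
Let $\run\in W$ and $\run\preceq\run'$. The two runs have the same view, so if $\run$ has no $\Audit$, then $\run'\in W$. Otherwise both have their first $\Audit$ in the same round $p$. We have $\run_{\leq p}\,y\sim\run'_{\leq p+|y|}$ for some $y$. A block ends at round $p$ and blocks are compared separately, so $\run_{\leq p}\sim\run'_{\leq p}$. Hence $\run'\in W$.

Now let $s'$ be winning and let $\beta\in B_0^*$. The history $h(s',\beta\,\Audit)$ is equivalent to an $s$-history. Being a single audited block, it is equivalent only to itself. So it is an $s$-history, and $s'(\beta)=s(\beta)$.
\end{proof}

\paragraph*{Programs}

A \textbf{configuration} is a pair $(i,t)\in M\times\Z_n$, and $i$ is its \textbf{row}. A \textbf{program} is a word over the five views $\Rot$, $\Swap$, $\Add$, $(0,\Test)$ and $\Fork$. A word $\beta\in B_0^*$ \textbf{executes} the program $\pi$ from $(i,t)$ to $(j,t')$ if the implementation of $s$, started in state $i$ and played against $\beta$, ends in state $j$ and produces a history with view $\pi$ and weight $t'-t$. Write $(i,t)\xrightarrow{\pi}(j,t')$ if there is such a $\beta$. Concatenating programs composes these relations.

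The programs $\Rot$ and $\Swap$ permute the rows, and they generate all permutations of the rows. The program $\Add$ increments the second component in row $0$ and fixes the other rows. The program $(0,\Test)$ cannot be executed from row $0$ and fixes the other rows. The program $\Fork$ relates each configuration to itself, and also $(0,t)$ to $(1,t)$. Conjugating by permutations of the rows gives the following programs, for all rows $i\neq j$.
\begin{itemize}
\item $\Add_i$ sends each $(i,t)$ to $(i,t+1)$ and fixes the other configurations.
\item $\Kill_i$ relates the configurations of row $i$ to nothing and fixes the others.
\item $\Copy_{ij}$ relates each configuration to itself, and also each $(i,t)$ to $(j,t)$.
\end{itemize}
Let
\[
X:=\{(0,0)\}\cup\big(\{1,\dots,m-1\}\times\Z_n\big)\qquad\text{and}\qquad N:=|X|=(m-1)n+1.
\]
Lemma~\ref{lem:programs} below provides programs that create any set $S$ and that query any small set $T$.

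\begin{lemma}\label{lem:programs}
\begin{enumerate}
\item There are programs $\pi_S$ for $S\subseteq X$, all of the same length, such that $(0,0)\xrightarrow{\pi_S}z$ iff $z\in S$.
\item For each non-empty $T\subseteq X$ with $|T|\leq m$, there are an injection $\lambda_T:T\to M$ and a program $\tau_T$ such that $z\xrightarrow{\tau_T}(j,0)$ iff $z\in T$ and $j=\lambda_T(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item For $t=0,\dots,n-1$ in turn, apply $\Copy_{0j}$ for each $j\geq1$ with $(j,t)\in S$, and then apply $\Add_0$. When stage $t$ begins, the only reachable configuration of row $0$ is $(0,t)$. So after the last stage the reachable set is $S\cup\{(0,0)\}$. Append $\Kill_0$ if $(0,0)\notin S$.

The relations $\Copy_{0j}$ and $\Kill_0$ are idempotent, so each of their occurrences may be doubled. The lengths of all the programs then have the same parity, and padding with $\Swap\,\Swap$ makes them equal.

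\item In each row $i$ that meets $T$, choose one element of $T$ and map it to $i$. Extend this to an injection $\lambda_T$, which is possible since $|T|\leq m$. The elements that were not chosen are thus mapped to rows that do not meet $T$. The program $\tau_T$ has three parts.
\begin{itemize}
\item Apply $\Kill_i$ for each row $i$ that does not meet $T$.
\item For each $y=(i,t)\in T$ with $\lambda_T(y)\neq i$, apply $\Copy_{i\,\lambda_T(y)}$.
\item For each $y=(i,t)\in T$, with $0\leq t<n$, apply $\Add_{\lambda_T(y)}$ exactly $n-t$ times.
\end{itemize}
The targets of the copies are distinct rows that have been killed, and none is the source of a copy. So the configurations reachable from $(i,t')$ are exactly the $(\lambda_T(i,t),\,t'-t)$ with $(i,t)\in T$. The second component is $0$ iff $t=t'$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:automaton} and~\ref{lem:forced}, only the three bounds remain. Let $s'$ be a winning $\sim$-strategy.

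For all $z\in S\subseteq X$, fix a word $\beta_{S,z}$ that executes $\pi_S$ from $(0,0)$ to $z$. These words have the same length, so the number $R$ of distinct residuals $s'_{\beta_{S,z}}$ is at most the breadth of $s'$. For all $z\in T\subseteq X$ with $|T|\leq m$, fix a word $\gamma_{T,z}$ that executes $\tau_T$ from $z$ to $(\lambda_T(z),0)$. This word does not depend on $S$.

\textbf{Reading an answer:} Let $z\in S\cap T$, and let \pT{} play
\[
\beta_{S,z}\ \gamma_{T,z}\ \Merge\ \Rot^m\ \Audit
\]
against $s'$. This produces a merged block $u_1$ followed by an audited block $u_2$. By Lemma~\ref{lem:forced}, $u_1$ is an $s$-history, so it has view $\pi_S\,\tau_T\,\Merge$ and weight $0$.

Since $s'$ is winning, $u_1u_2$ is equivalent to an $s$-history. The latter has the form $v_1u_2$, where $v_1$ also has view $\pi_S\,\tau_T\,\Merge$ and weight $0$. Let $j$ be the memory state of $s$ after $v_1$. Since $\Merge$ changes neither state nor weight, $(0,0)\xrightarrow{\pi_S}y\xrightarrow{\tau_T}(j,0)$ for some $y$. By Lemma~\ref{lem:programs}, $y\in S\cap T$ and $j=\lambda_T(y)$. The actions of \pO{} in $u_2$ are those of $s$ from state $j$, so
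\begin{equation}\label{eq:answer}
s'_{\beta_{S,z}}(\gamma_{T,z}\,\Merge\,\Rot^i)=\sigma\big((\lambda_T(y)+i)\bmod m\big)\qquad\text{for }0\leq i<m.
\end{equation}
Since $\sigma$ equals $1$ only at $0$ and $\lambda_T$ is injective, at most one $y\in T$ satisfies (\ref{eq:answer}). Call it $\varphi_{S,z}(T)$.

\textbf{The answers agree:} We have just seen that $\varphi_{S,z}(T)\in S\cap T$. For $z,z'\in S\cap T$, the two corresponding blocks $u_1$ have the same view and weight, so they are equivalent. By (\ref{eq:residual}), the left-hand side of (\ref{eq:answer}) is the same for $z$ and $z'$. Thus $(\varphi_{S,z})_{z\in S}$ is an $m$-agreement on $S$. Let $K_{S,z}$ be the range of $\varphi_{S,z}$.

\textbf{There are at most $Rn$ ranges:} By (\ref{eq:answer}), the map $\varphi_{S,z}$ is determined by $z$ and the residual $s'_{\beta_{S,z}}$. Moreover, if $z$ lies in row $j$, Lemma~\ref{lem:forced} gives $s'_{\beta_{S,z}}(\Rot^i)=\sigma((j+i)\bmod m)$ for all $i$. So the residual determines the row of $z$, which leaves at most $n$ choices for $z$. Hence there are at most $Rn$ distinct sets $K_{S,z}$. Since $X$ meets every row, this also shows that $R\geq m$.

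\textbf{Bounds \ref{it:large} and \ref{it:three}:} For each non-empty $S\subseteq X$, choose $z\in S$ that minimizes $d=|S\setminus K_{S,z}|$. Since $|S|\leq N\leq mn$, Lemma~\ref{lem:agree} gives $d=0$ or $d+1\leq2mn/(m+1)<2n$. In both cases $d\leq2n-2$. So each non-empty $S$ is obtained from one of at most $Rn$ non-empty sets by adding at most $2n-2$ elements, and
\begin{equation}\label{eq:count}
2^N-1\ \leq\ Rn\sum_{i=0}^{2n-2}\binom{N-1}{i}.
\end{equation}
For $n=1$ this reads $2^m-1\leq R$, which is bound~\ref{it:three}.

Bound~\ref{it:large} is trivial for $m=2$. For $m\geq3$ we have $2n\leq N-1$, so the standard estimate $\sum_{i\leq b}\binom{a}{i}\leq(ea/b)^b$, valid for $1\leq b\leq a$, bounds the sum in (\ref{eq:count}) by $(e(m-1)/2)^{2n}\leq(2m^2)^n$. Using $n\leq2^n$ and $2^N-1\geq2^{(m-1)n}$, we obtain
\[
R\ \geq\ \frac{2^{(m-1)n}}{(4m^2)^n}\ =\ \Big(\frac{2^m}{8m^2}\Big)^{n}.
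\]

\textbf{Bound \ref{it:small}:} Consider only the sets $S$ of size $p:=\lfloor N/2\rfloor\geq1$. By Lemma~\ref{lem:agree}, each contains some $K_{S,z}$ of size at least $(p+1)/2\geq N/4$. Among the subsets of $X$ of size $p$, the proportion that contain a given set $K$ is at most $(p/N)^{|K|}\leq2^{-|K|}$. Therefore $Rn\,2^{-N/4}\geq1$, so $R\geq2^{(m-1)n/4}/n$. The inequality $R\geq m$ was shown above.
\end{proof}

Three remarks on this proof are in order. First, a merge leaves only a memory state of $s$ to carry the answer. This is why queries are limited to $m$ elements, and why Theorem~\ref{thm:cs} is used when $X$ is much larger than $m$. Second, only audits within a bounded number of rounds were used. If later audits are ignored in the definition of $W$, the same proof applies, so the bounds hold for games of finite duration too. Third, $W$ has a short description: it is accepted by a nondeterministic safety automaton with $mk+1$ states, which guesses an $s$-history and compares it with the input up to the first $\Audit$.

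\begin{proof}[Proof of Corollary~\ref{cor:main}]
The displayed inequalities follow from Theorem~\ref{thm:main}.\ref{it:large} and Theorem~\ref{thm:leroux}, and they imply the limit. By Theorem~\ref{thm:main}.\ref{it:small}, $\log U(m,k)\geq\max(1,\,mn/8-\log n)$. The second term is at least $mn/16$ when $mn\geq128$. So in all cases $\log U(m,k)\geq mn/128\geq mk/384$.
\end{proof}

\section{Constraints with bounded forgetting}\label{sect:bounded}

This section proves Theorem~\ref{thm:bounded}. Lemma~\ref{lem:koenig} below is the compactness argument of \cite{LeRoux}, recalled for completeness.

\begin{lemma}\label{lem:koenig}
Let $\sim$ be admissible and let $s$ be winning. If every $s'$-history is equivalent to an $s$-history, then $s'$ is winning.
\end{lemma}

\begin{proof}
Let $\run'$ be an $s'$-run, and for each $t$ choose an $s$-history $v^t\sim\run'_{\leq t}$. The prefixes of the $v^t$ form an infinite, finitely branching tree. By K\H{o}nig's lemma it has an infinite branch $\run$. This is an $s$-run, and $\run\preceq\run'$. So $\run'\in W$.
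\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}.\ref{it:poly}]
Let $(M,m_0,\sigma,\mu)$ implement a winning strategy $s$, and order $M$ totally. By closedness by adding a suffix, a class $c$ and a history $y$ determine a class $cy$. Take the minimal automaton for $\sim$. If $u\sim u'$ and $v\sim v'$ all have the same length, then $u\|v$ and $u'\|v'$ have the same accepted continuations, so they lead to the same state. Hence two classes $c,c'$ of equal length determine a state $\delta(c,c')$, which is accepting iff $c=c'$.

\textbf{One memory state per class:} Label some classes with elements of $M$, by induction on their length. The class of $\epsilon$ gets $m_0$. For a longer class $c'$, let
\[
\lab(c'):=\min\big\{\mu(\lab(c),b)\ \big|\ c\text{ is labeled},\ b\in B,\ c\,(\sigma(\lab(c)),b)=c'\big\}
\]
if this set is non-empty, and leave $c'$ unlabeled otherwise. By induction, each labeled class $c$ contains an $s$-history after which $s$ is in state $\lab(c)$.

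Let $s'$ play $\sigma(\lab(c))$ when the current history is in class $c$. The next class is then labeled too, so $s'$ is well defined. It is a $\sim$-strategy, and it is winning by Lemma~\ref{lem:koenig}.

\textbf{Each class has at most $wk$ neighbors:} Call $c'$ a \emph{neighbor} of $c$ if they have equal length and an accepting state is reachable from $\delta(c,c')$. Let $q$ be a state from which some $x\|y$ leads to an accepting state. Every $c'$ with $\delta(c,c')=q$ satisfies $c'y=cx$, so it contains a prefix of a history in $cx$. There are at most $w$ such classes $c'$ for each $q$, which proves the claim.

\textbf{The implementation:} Let $c_1$ be the current class, and let $c_1,\dots,c_p$ enumerate its labeled neighbors. The memory stores $p$, the labels $\lab(c_i)$, and the states $\delta(c_i,c_j)$. This record determines the action $\sigma(\lab(c_1))$, and it takes at most $\sum_{p=1}^{wk}m^pk^{p^2}\leq wk\cdot k^{(wk)^2}m^{wk}$ values.

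It remains to update the record when \pT{} plays $b$. For $1\leq i\leq p$ and $b'\in B$, consider the candidate $c_{i,b'}:=c_i\,(\sigma(\lab(c_i)),b')$. The new current class is $c_{1,b}$. The record determines $\delta$ on every pair of candidates, by one transition of the automaton. So it determines which candidates are equal and which are neighbors of $c_{1,b}$.

If $c\ell$ is a neighbor of $c_{1,b}$ for some letter $\ell$, then $c$ is a neighbor of $c_1$. So the labeled neighbors of $c_{1,b}$ are exactly the candidates that are its neighbors, and the label of such a class $c'$ is $\min\{\mu(\lab(c_i),b')\mid c_{i,b'}=c'\}$. List $c_{1,b}$ first and the others by first occurrence, in a fixed order on the pairs $(i,b')$. The new record is then a function of $b$ and the old record.
\end{proof}

For a game with $n$ states and colors, the constraint ``same color sequence and same current state'' is $n$-forgetful. So the polynomial dependence on the memory found in \cite{Kozachinskiy} is an instance of Theorem~\ref{thm:bounded}.\ref{it:poly}, although the bound given there is sharper in that case. By contrast, a single $\Merge$ in Section~\ref{sect:three} can fuse arbitrarily many classes.

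\begin{proof}[Proof of Theorem~\ref{thm:bounded}.\ref{it:recall}]
Let $A:=\{0,\dots,m-1\}$, let $F:=\{1,\dots,f\}$, and let $B:=A\times F\times(F\cup\{0\})$. The \emph{phase} of a history is the component $p$ of the last action $(x,p,r)$ of \pT{}, and it is $1$ for the empty history. A letter $(a,(x,p,r))$ played in phase $q$ is observed entirely, except that $x$ is hidden if $r=q$. Two histories are equivalent if they yield the same observations. This constraint has perfect recall, and it is recognized with $f$ accepting states, which store the common phase, and a rejecting sink.

Let $W$ require that whenever $x$ is observed, \pO{} plays $x$ in the next round. Equivalent histories have the same phase and $W$ depends only on the observations, so the constraint is admissible. Always repeating the last $x$ is an $m$-state winning strategy.

Let $s'$ be a winning $\sim$-strategy, and consider its residuals after the $mf$ first actions $(x,q,0)$. Such a residual begins by playing $x$, so it determines $x$. Now let \pT{} continue with $(0,1,r)$ or $(1,1,r)$, where $r\in F$. If $r=q$, the two histories are equivalent and $s'$ answers them equally. If $r\neq q$, it must answer $0$ and $1$ respectively. So the residual determines $q$ as well, and the $mf$ residuals are distinct.
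\end{proof}

\section{Constraints with two states}\label{sect:two}

This section proves Theorem~\ref{thm:two}. The upper bound uses a classical fact \cite{Schwarz,Markowsky}: for every binary relation $\Gamma$ on $m$ points, there is $p$ with $1\leq p\leq g(m)$ such that $\Gamma^{t+p}=\Gamma^t$ for all $t\geq(m-1)^2+1$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
Let $\sim$ be an admissible two-state constraint, and let $(M,m_0,\sigma,\mu)$ implement a winning strategy $s$, with $M$ totally ordered. If there are at most two classes of each length, then $\sim$ is $2$-forgetful and Theorem~\ref{thm:bounded}.\ref{it:poly} gives $O(m^4)$ states. So assume that $u_1,u_2,u_3$ are pairwise inequivalent and of equal length. The automaton then has an accepting initial state and one rejecting state.

\textbf{The shape of the constraint:} Write $\ell\mathrel{E}\ell'$ if the pair of letters $(\ell,\ell')$ leads from the rejecting state to the accepting one, and call $\ell$ a \emph{reset} if $\ell\mathrel{E}\ell$. We claim that for all $u,v$ of equal length,
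\begin{equation}\label{eq:reset}
u\ell\sim v\ell'\quad\Leftrightarrow\quad\ell\sim\ell'\ \text{ and }\ (u\sim v\text{ or $\ell$ is a reset}).
\end{equation}
If $u\sim v$, this holds because the automaton is in its initial state after $u\|v$. Otherwise we must show that $\ell\mathrel{E}\ell'$ iff $\ell\sim\ell'$ and $\ell$ is a reset. If $\ell\mathrel{E}\ell'$, then $u_1\ell\sim u_2\ell'\sim u_3\ell\sim u_1\ell'$. Comparing the first term with the third shows that $\ell$ is a reset, and comparing it with the fourth shows that $\ell\sim\ell'$. Conversely, these two properties give $u_1\ell\sim u_2\ell\sim u_2\ell'$, so $\ell\mathrel{E}\ell'$. This proves (\ref{eq:reset}). By symmetry of $\sim$, it follows that a letter equivalent to a reset is a reset.

\textbf{The strategy:} Let $P_t:=\{\mu^+(\beta)\mid\beta\in B^t\}$, so $P_t$ determines $P_{t+1}$. After $t$ rounds, the new strategy stores $P_t$ and a state $x\in M$, initially $m_0$, and it plays $\sigma(x)$. When the letter $\ell=(\sigma(x),b)$ occurs, it replaces $x$ with
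\[
\min\{\mu(y,b')\mid y\in Y,\ b'\in B,\ (\sigma(y),b')\sim\ell\},
\]
where $Y:=P_t$ if $\ell$ is a reset and $Y:=\{x\}$ otherwise.

Two invariants follow from (\ref{eq:reset}) by induction. First, the current history is equivalent to an $s$-history after which $s$ is in state $x$. In particular $x\in P_t$, so the set above is non-empty. Second, $x$ depends only on the class of the current history. So this is a $\sim$-strategy, and it is winning by Lemma~\ref{lem:koenig}. Applying the fact recalled above to $\Gamma:=\{(y,\mu(y,b))\mid y\in M,\ b\in B\}$ shows that there are at most $g(m)+m^2$ distinct sets $P_t$. So $m\,g(m)+m^3$ states suffice.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
Let $M$ consist of an initial state and disjoint cycles $C_1,\dots,C_p$, each with a base point, whose lengths have sum at most $m-1$ and least common multiple $g(m-1)$. Let $A:=M$, and let $B$ be the disjoint union of $\{1,\dots,p\}$ and the powerset of $M$. The strategy $s$ always plays its memory state. From the initial state, the action $i$ leads to the base point of $C_i$, and any subset of $M$ leads to that of $C_1$. On a cycle, every action advances the state by one step.

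\textbf{The game:} The resets are the letters $(a,T)$ with $a\in T\subseteq M$. Let $u\sim v$ if $u=v$, or if $u=u'(a,T)y$ and $v=v'(a',T)y$ with $|u'|=|v'|$ and $a,a'\in T$. Thus the class of a history with a reset records the time and the set $T$ of its last reset, and the letters after it. This is a time-aware constraint that is closed by adding a suffix. It satisfies (\ref{eq:reset}), so two states recognize it.

A run is in $W$ if it has infinitely many resets, or if all its sufficiently long prefixes are equivalent to $s$-histories. So $s$ is winning. For strong $W$-closedness, let $\run\in W$ and $\run\preceq\run'$, where we may assume that $\run'$ has finitely many resets. Let $t$ be beyond all of them, and take $y$ with $\run_{\leq t}\,y\sim\run'_{\leq t+|y|}$. Removing the last $|y|$ letters by (\ref{eq:reset}) gives $\run_{\leq t}\sim\run'_{\leq t}$. As this holds for all large $t$, the two runs eventually have the same letters, so $\run$ has finitely many resets too. Its long prefixes are therefore equivalent to $s$-histories, and so are those of $\run'$.

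\textbf{Counting residuals:} Let $s'$ be a winning $\sim$-strategy. Let $z_{i,t}$ be the state of $s$ after $i1^t$, and let $S_t:=\{z_{1,t},\dots,z_{p,t}\}$. This is the set of all states that $s$ can reach in $t+1$ rounds. Against $i1^\omega$ there is no reset, so $s'$ must follow $s$, and $s'(i1^t)=z_{i,t}$.

Let $z_{i,t}\in T\subseteq M$. Against $i1^tT1^\omega$, the run of $s'$ has exactly one reset, in round $t+2$. A long prefix of this run is equivalent to an $s$-history. The latter has a reset $(y,T)$ in round $t+2$, so $y\in S_t\cap T$, and it has the same letters afterwards. Hence $s'(i1^tT)$ is the successor of $y$ on its cycle, which determines $y$. Let $\varphi_{z_{i,t}}(T):=y$. The histories $h(s',i1^tT)$ with $z_{i,t}\in T$ are all equivalent, so this defines an $m$-agreement on $S_t$, with $X:=M$.

Since $|S_t|<m$, Lemma~\ref{lem:agree} gives $d=0$. So for some $i$, the range of $\varphi_{z_{i,t}}$ is $S_t$. The residual $s'_{i1^t}$ determines $z_{i,t}$, which is its first action, then $\varphi_{z_{i,t}}$, and hence $S_t$. The sets $S_t$ for $0\leq t<g(m-1)$ are distinct, so $s'$ has at least $g(m-1)$ residuals.
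\end{proof}

\paragraph*{Limitations and open questions}

Corollary~\ref{cor:main} gives the leading constant only when both parameters grow. For fixed $k\geq3$, it places the coefficient of $m$ in $\log U(m,k)$ between $k-2$ and $k$, and the exact value is left open. The lower bounds of Theorems~\ref{thm:two} and~\ref{thm:bounded}.\ref{it:recall}, unlike that of Theorem~\ref{thm:main}, use action sets that grow with $m$. Finally, bounded forgetting is only shown to be sufficient for a polynomial cost. It would be interesting to decide, from the automaton of a given constraint, whether its cost is polynomial, exponential, or in between.

\end{document}
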